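\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Imag}{\operatorname{Im}}

\title{Condition number versus support size for spline bases with arbitrary knots in isogeometric discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mass and stiffness matrices of B-splines are exponentially ill conditioned in the degree $p$. We study how much of this growth can be removed by passing to another locally supported basis of the same space. Consider tensor product splines on a single patch in $\R^d$, and bases whose functions are supported on at most $L\ge k=p+1$ elements per direction. Put $\E=k\exp(-\pi^2L/(4k))$. For arbitrary open knot vectors we construct such a basis with $\log\kappa(M)\le Cd(1+\E)$ for the mass matrix and $\kappa(A)\le Cp^4h_{\min}^{-2}\kappa(M)$ for the stiffness matrix, where $C$ is an absolute constant. For maximal smoothness on uniform meshes with at least $8k(1+\log k)$ elements per direction, every such basis has $\log\kappa\ge d(\E/2-C)$ for both matrices. Thus the rate $\pi^2/4$ holds for all knots and cannot be improved. The main step is a decay estimate for the partial correlations of B-splines with arbitrary knots, which we derive from an obstacle problem in the complex plane.
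\end{abstract}

\section{Introduction}\label{sec:intro}

Isogeometric analysis \cite{HCB} discretizes partial differential equations with the splines used in geometric design. Smooth splines of high degree give good accuracy per unknown, but they lead to badly conditioned linear systems. Gahalaut, Tomar and Douglas \cite{GTD} studied this effect for the B-spline basis. On a fixed mesh in $d$ dimensions they gave upper bounds of order $p^{2d}4^{pd}$ for the condition number of the mass matrix and $p^{2d+2}4^{pd}$ for that of the stiffness matrix. Exponential growth is also seen in the spectral analysis of \cite{Garoni} and in the experiments of \cite{Gervasio}.

The bounds in \cite{GTD} rest on the stability constant of B-splines of order $k=p+1$. Scherer and Shadrin \cite{SS} proved that this constant is less than $k2^k$ for all knots, and Zhong \cite{Zhong} recently obtained $O(\sqrt k\,2^k\log k)$. The base $2$ cannot be lowered \cite{Lyche}, so further progress on this constant affects only algebraic factors.

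As is pointed out in \cite{GTD}, conditioning under $p$-refinement depends strongly on the basis, and there is no theory covering general bases. For classical finite elements a change of basis turns exponential growth into algebraic growth at no cost in locality \cite{OD}. For smooth splines the B-splines have the smallest supports, so a better basis has to give up some locality. The question is how much.

To our knowledge, the available results do not answer this. An orthonormalization such as that of \cite{LNP} is perfectly conditioned, but some of its functions are supported on the whole domain. The inverse Gram matrix of B-splines decays geometrically away from the diagonal \cite{DMS,PS}, but the general estimate of \cite{DMS} gives a decay length that is exponential in $p$. The solvers of \cite{HT,LST} are designed to be robust in $p$ and use univariate solves across the whole patch. For local Schwarz smoothers, larger blocks are used as $p$ grows \cite{Riva}.

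In this paper we answer the question in the worst case over all knot vectors. Let $\mathcal K(p,L)$ be the supremum, over all knot vectors, of the best condition number of the mass matrix among bases with supports of at most $L$ elements per direction. Our main result is that, for all $p\ge1$, $d\ge1$ and $L\ge k$,
\begin{equation}\label{eq:law}
d\Big(\frac12\,\E-C\Big)\le\log\mathcal K(p,L)\le Cd\,(1+\E),
\qquad \E=k\exp\Big(-\frac{\pi^2L}{4k}\Big).
\end{equation}
Supports that are any fixed multiple of the B-spline support therefore still give exponential growth in $p$. The exponent, however, decreases exponentially with the multiple, and $\mathcal K$ is bounded once $L$ reaches $(4/\pi^2)k\log k$.

The upper bound (Theorem~\ref{thm:upper}) comes from orthogonalizing each B-spline against its nearest predecessors. It allows arbitrary grading and repeated knots. It also holds for the stiffness matrix, with an additional factor $Cp^4h_{\min}^{-2}$, where $h_{\min}$ is the smallest element length. The lower bound (Theorem~\ref{thm:lower}) is proved for maximal smoothness on sufficiently fine uniform meshes. It holds for both matrices and for all local bases, whether or not they are of tensor product form. In particular, no knot vector has a slower rate in $L/k$ than the uniform one.

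Most of the work lies in obtaining the rate $\pi^2/4$ for arbitrary knots, where no Fourier symbol is available. We identify splines with rational functions in a weighted Bergman space, and associate an obstacle problem with each group of $\nu$ knots. In the upper half-plane its contact set is the region above a graph. This region has hyperbolic area about $\pi\nu/k$ wherever the knots lie, and Ahlfors' length--area method \cite{Ahlfors} converts the area into a decay rate.

The use of obstacle problems and $\bar\partial$-estimates for weighted polynomials comes from the theory of random normal matrices \cite{AHM}. Kernel asymptotics outside the contact set are known there for a fixed regular weight \cite{AC,HW}. Our weights depend on $k$ and on the knots and may degenerate, so we prove the uniform estimate that we need directly.

Throughout, $k=p+1\ge2$ and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

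Section~\ref{sec:model} introduces the model problem. Section~\ref{sec:splines} recalls the stability of B-splines and constructs the local bases. Section~\ref{sec:decay} proves the decay of partial correlations. The bounds for the condition numbers follow in Section~\ref{sec:cond}, and Section~\ref{sec:concl} contains the conclusions.

\section{Model problem and its discretization}\label{sec:model}

Let $\Omega=(0,1)^d$, $d\ge1$, and consider
\[
-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
In each direction we choose an open knot vector on $[0,1]$. This means that the end points are repeated $k$ times and each interior knot at most $p$ times. The nonempty knot spans are the elements, and $h_{\min}$ is their smallest length. Let $\mathcal S$ be the tensor product spline space of degree $p$, and let $\mathcal S_0=\mathcal S\cap H^1_0(\Omega)$, which we assume to be nontrivial.

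A basis $\{\phi_i\}$ of $\mathcal S_0$ gives the stiffness and mass matrices of the Galerkin method,
\[
A_{ij}=\int_\Omega\nabla\phi_i\cdot\nabla\phi_j,\qquad M_{ij}=\int_\Omega\phi_i\phi_j .
\]
We write $\kappa=\lambda_{\max}/\lambda_{\min}$ for the spectral condition number, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. All statements about $M$ hold, with the same proofs, for bases of $\mathcal S$.

\begin{definition}
Let $L\ge k$ be an integer. A basis is \emph{$L$-local} if each of its functions is supported in a box consisting of at most $L$ elements in each direction. We set
\[
\mathcal K(p,L)=\sup_{\text{knot vectors}}\ \inf_{L\text{-local bases}}\kappa(M).
\]
\end{definition}

\section{Splines and their local bases}\label{sec:splines}

This section is univariate. Section~\ref{sec:bspl} collects two known properties of B-splines. Section~\ref{sec:lgs} defines the local bases and bounds their condition numbers in terms of partial correlations.

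\subsection{B-splines}\label{sec:bspl}

Let $t_1\le\dots\le t_{n+k}$ with $t_j<t_{j+k}$, and let $N_j$, $1\le j\le n$, be the B-spline with knots $t_j,\dots,t_{j+k}$, in the partition of unity normalization. The univariate factors of both $\mathcal S$ and $\mathcal S_0$ are spanned by such a sequence.

\begin{lemma}[Scherer and Shadrin \cite{SS}]\label{lem:SS}
The Gram matrix of the functions $(t_{j+k}-t_j)^{-1/2}N_j$ has condition number at most $(k2^k)^2$.
\end{lemma}

A matrix is totally nonnegative if all its minors are nonnegative. The Gram matrix of $N_1,\dots,N_n$ has this property, by the total nonnegativity of B-spline collocation matrices and the composition formula \cite{deBoorTP,Karlin}.

\subsection{Locally orthogonalized B-splines}\label{sec:lgs}

For $i,j\in\mathbb Z$, let $P_{i,j}$ be the orthogonal projector onto the span of those $N_r$ with $i\le r\le j$ and $1\le r\le n$. For $1\le i\le j\le n$ put
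\[
f_{i,j}=\frac{N_j-P_{i,j-1}N_j}{\|N_j-P_{i,j-1}N_j\|},\qquad
b_{i,j}=\frac{N_i-P_{i+1,j}N_i}{\|N_i-P_{i+1,j}N_i\|}.
\]

\begin{definition}
For $m\ge0$, the \emph{locally orthogonalized B-splines} are $\psi_j=f_{\max(1,j-m),\,j}$, $1\le j\le n$. For $i<j$, the \emph{partial correlation} of $N_i$ and $N_j$ is $\alpha_{ij}=(f_{i+1,j},b_{i,j-1})\in(-1,1)$.
\end{definition}

The $\psi_j$ arise from the $N_j$ by an invertible triangular transformation, and each is supported on at most $m+k$ knot spans. In matrix terms this is the factorized sparse approximate inverse of \cite{KY}. The next proof uses the classical lattice recursion of linear prediction; see \cite{LK}.

\begin{lemma}\label{lem:lattice}
Suppose that $|\alpha_{i,i+l}|\le a_l<1$ for all $i$ and all $l>m$. Then the Gram matrix of $\psi_1,\dots,\psi_n$ satisfies
\[
\log\kappa\le2\sum_{l>m}\log\frac{1+a_l}{1-a_l}.
\]
\end{lemma}

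\begin{proof}
On the span of the B-splines define
\[
T_l=\sum_{i\in\mathbb Z}P_{i,i+l}-\sum_{i\in\mathbb Z}P_{i,i+l-1}.
\]
We may pair $P_{i,i+l}$ either with $P_{i,i+l-1}$ or with $P_{i+1,i+l}$. This gives
\begin{equation}\label{eq:frame}
(T_lv,v)=\sum_{j=1}^n(v,f_{\max(1,j-l),\,j})^2=\sum_{i=1}^n(v,b_{i,\,\min(n,i+l)})^2 .
\end{equation}
Hence $T_m$ has the same eigenvalues as the Gram matrix of the $\psi_j$, and $T_l=I$ for $l\ge n-1$.

One Gram--Schmidt step shows that
\[
\begin{pmatrix}f_{i,j}\\ b_{i,j}\end{pmatrix}
=\frac1{\sqrt{1-\alpha_{ij}^2}}
\begin{pmatrix}1&-\alpha_{ij}\\-\alpha_{ij}&1\end{pmatrix}
\begin{pmatrix}f_{i+1,j}\\ b_{i,j-1}\end{pmatrix}.
\]
The squared singular values of this transformation are $(1\pm\alpha_{ij})/(1\mp\alpha_{ij})$. Add the two sums in \eqref{eq:frame}. In passing from $l-1$ to $l$, the disjoint pairs $(f_{i+1,j},b_{i,j-1})$ with $j=i+l$ are transformed in this way, and all other terms are unchanged. Therefore
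\[
\frac{1-a_l}{1+a_l}\,T_l\le T_{l-1}\le\frac{1+a_l}{1-a_l}\,T_l .
\]
Iterating over $l>m$ proves the lemma.
\end{proof}

\section{Estimates of partial correlations}\label{sec:decay}

This section is devoted to the following estimate.

\begin{theorem}\label{thm:decay}
There are absolute constants $C$, $C_0$ and $k_0$ such that, for all $k\ge k_0$, all knot sequences and all $i<j$,
\[
|\alpha_{ij}|\le C\exp\Big(-\gamma_k\frac{j-i}{k}\Big),\qquad\text{where }\ \gamma_k=\frac{\pi^2}4-\frac{C_0}{\log k}\ge1 .
\]
\end{theorem}

The proof is divided into Lemmas~\ref{lem:submult}--\ref{lem:block}. Section~\ref{sec:kernel} expresses $\alpha_{ij}$ through a reproducing kernel and treats tight clusters of knots. Section~\ref{sec:obstacle} studies the obstacle problem, and Section~\ref{sec:slits} relates it to the kernel. Section~\ref{sec:proof} combines these steps.

\subsection{Reproducing kernels}\label{sec:kernel}

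Let $Z\subset\R$ be a finite set of at least $k$ points. Let $S_Z\subset L^2(\R)$ be the space of compactly supported splines of order $k$ with simple knots in $Z$. Let $H_Z$ be the Hilbert space of functions $v$ on $\R$ with $v^{(k)}\in L^2(\R)$ and $v|_Z=0$, normed by $|v|_k=\|v^{(k)}\|$. Denote its reproducing kernel by $K$.

The $k$th divided difference of $v$ at $k+1$ consecutive points of $Z$ is a positive multiple of $(v^{(k)},N)$, where $N$ is the B-spline with these knots. Hence $v\mapsto v^{(k)}$ maps $H_Z$ isometrically onto $S_Z^\perp$. For $a\notin Z$, the function $K(\cdot,a)$ is orthogonal to $H_{Z\cup\{a\}}$. Its $k$th derivative therefore spans the line $S_{Z\cup\{a\}}\ominus S_Z$. Let $u_a$ be a unit vector on this line, and for $a,b\notin Z$ put
\[
\rho(a,b)=\frac{|K(a,b)|}{\sqrt{K(a,a)K(b,b)}}=|(u_a,u_b)| .
\]
For simple knots we then have
\begin{equation}\label{eq:alpharho}
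|\alpha_{ij}|=\rho(t_i,t_{j+k})\qquad\text{with }Z=\{t_{i+1},\dots,t_{j+k-1}\}.
\end{equation}

\begin{lemma}\label{lem:submult}
If $a<b<c$ are not in $Z$, then $\rho(a,c)\le\rho(a,b)\rho(b,c)$. In particular, $\rho(a,b)\le\rho(a',b')$ if $[a',b']\subset[a,b]$ and $a',b'\notin Z$.
\end{lemma}

\begin{proof}
Call a matrix $(X_{rs})$ checkerboard if $((-1)^{r+s}X_{rs})$ is totally nonnegative. Products and transposes of checkerboard matrices are checkerboard, and so is the inverse of a nonsingular totally nonnegative matrix.

Let $Z'=Z\cup\{a,b,c\}$. The least value of $|v|_k^2$ among functions with given data $\mathbf v$ on $Z'$ is $\mathbf v^TW\mathbf v$, where $W=\mathsf D^TG^{-1}\mathsf D$. Here $G$ is the Gram matrix of the B-splines on $Z'$, and $\mathsf D$ is the matrix of $k$th divided differences with positively scaled rows. Up to sign, $\mathsf D$ is a product of bidiagonal checkerboard matrices. Hence $W$ is checkerboard.

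The principal submatrix of $W$ on $\{a,b,c\}$ is thus totally nonnegative after conjugation by a diagonal matrix of signs. Its inverse is the matrix of $K$ on $\{a,b,c\}$. It follows that the matrix of $|K|$ on these points is totally nonnegative. The minor with rows $a,b$ and columns $b,c$ gives $|K(a,c)|K(b,b)\le|K(a,b)||K(b,c)|$.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $a,b\notin Z$, and suppose that an interval $I\subset[a,b]$ with $5k^7|I|\le b-a$ contains $k$ points of $Z$. Then $\rho(a,b)^2\le C/k$.
\end{lemma}

\begin{proof}
We may assume $k\ge5$. The quantity $\rho$ is invariant under affine changes of variable, including reflections. So we may also assume $I=[-1,0]$ and $b\ge2k^7$. Choose $a'\in(k^6,2k^6)$ and $b'\in(k^7,2k^7)$ outside $Z$. By Lemma~\ref{lem:submult} it suffices to bound $\rho(a',b')$.

Let $H_+$ be the space of functions with $|v|_k<\infty$ that vanish on $(-\infty,0]$. We claim that
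\begin{equation}\label{eq:contr}
\Big|\frac{t+r}{t+s}\,v\Big|_k\le|v|_k\qquad(v\in H_+,\ s>0,\ |r|\le s).
\end{equation}
For $v\in C_c^\infty(0,\infty)$ and $w=v/(t+s)$, this follows from the identity
\[
|(t+r)w|_k^2=|tw|_k^2+2r\int_0^\infty t\,|w^{(k)}|^2\,dt+r^2|w|_k^2 .
\]
Such $v$ are dense in $H_+$, because no nonzero polynomial belongs to $L^2(0,\infty)$. This proves \eqref{eq:contr}.

Now let $v=K(\cdot,a')/\sqrt{K(a',a')}$, so that $|v|_k=1$. By Rolle's theorem, each $v^{(j)}$ with $j<k$ has a zero in $I$. Integrating successively gives $|v^{(j)}|\le1$ on $I$. Let $T$ be the Taylor polynomial of $v$ at $0$ of degree $k-1$. Put $s=k^4$, and let $\chi(t)=(t/(t+s))^k$ for $t>0$ and $\chi(t)=0$ otherwise. By \eqref{eq:contr}, $|\chi\cdot(v-T)|_k\le1$.

To estimate $\chi T$, put $F_j(\xi)=\xi^{k-1-j}(1+\xi)^{-k}$ for $0\le j<k$. Scaling and the identity
\[
\frac{d^k}{dt^k}\big[t^{k-1}F(1/t)\big]=(-1)^kt^{-k-1}F^{(k)}(1/t)
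\]
give $|\chi t^j|_k=s^{j-k+1/2}\|\xi^kF_j^{(k)}\|_{L^2(0,\infty)}$. The function $F_j$ is a combination of powers $(1+\xi)^{-r}$ with $r\ge1$, and the absolute values of the coefficients sum to $2^{k-1-j}$. For each of these powers,
\[
\xi^k\Big|\frac{d^k}{d\xi^k}(1+\xi)^{-r}\Big|=k!\binom{k+r-1}{k}\frac{\xi^k}{(1+\xi)^{k+r}}\le\frac{k!}{1+\xi}.
\]
Consequently
\[
|\chi T|_k\le\sum_{j<k}2^{k-1-j}\frac{k!}{j!}\,s^{j-k+1/2}\le\frac{\sqrt s}2\sum_{r\ge1}\Big(\frac{2k}s\Big)^r\le\frac2k .
\]

The function $\tilde v=\frac{b'-t}{b'+t}\chi v$ belongs to $H_Z$ and vanishes at $b'$. By \eqref{eq:contr} it satisfies $|\tilde v|_k\le1+2/k$. Evaluation at $a'$ has norm $(K(a',a')(1-\rho(a',b')^2))^{1/2}$ on the subspace of $H_Z$ that vanishes at $b'$. Hence
\[
\Big(1+\frac2k\Big)\sqrt{1-\rho(a',b')^2}\ge\frac{b'-a'}{b'+a'}\,\chi(a')\ge\Big(1-\frac4k\Big)\Big(1-\frac1k\Big),
\]
and the lemma follows.
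\end{proof}

\subsection{An obstacle problem}\label{sec:obstacle}

Suppose that $Z_0=Z\cap(0,1)$ has $\nu\ge k$ points. Write $z=x+iy$ and put
\[
q=k-\tfrac12,\qquad\mu=\frac1q\sum_{t\in Z_0}\delta_t,\qquad\Lambda=\frac\nu q>1,
\]
\[
U(z)=\int\log|z-t|\,d\mu(t),\qquad Q(z)=U(z)-\log|y| .
\]
Since $q>1$, setting $Q=+\infty$ on $\R$ makes $Q$ a continuous map into $(-\infty,+\infty]$. Let $\widehat Q$ be the supremum of all subharmonic functions on $\mathbb C$ that lie below $Q$.

We will use the following elementary fact twice:
\begin{equation}\label{eq:mean}
\text{the mean of $\log|y|$ over a circle of radius $r$ that meets $\R$ is $\log(r/2)$.}
\end{equation}
Averaging over the circle of radius $2+|z|$ about $z$ shows that every competitor is at most $(\Lambda-1)\log(2+|z|)+\log2$ at $z$. On the other hand, $(\Lambda-1)\log(1+|z|)$ minus a suitable constant is a competitor. Thus $\widehat Q$ is subharmonic and even in $y$, and
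\begin{equation}\label{eq:growth}
\widehat Q(z)=(\Lambda-1)\log|z|+O(1)\qquad(z\to\infty).
\end{equation}
Estimates as $z\to\infty$ are used only qualitatively and may depend on $Z_0$ and $k$.

The contact set $D=\{\widehat Q=Q\}$ is closed, symmetric about $\R$ and disjoint from $\R$. The function $\widehat Q$ is harmonic outside $D$, and $Q$ is smooth near $D$. By the local regularity theorem for the obstacle problem \cite{Caffarelli},
\begin{equation}\label{eq:lap}
\widehat Q\in C^{1,1}_{\rm loc}(\mathbb C),\qquad\Delta\widehat Q=\mathbf 1_D\,\Delta Q=\mathbf 1_D\,y^{-2}\quad\text{a.e.}
\end{equation}
We describe $D$ by its horizontal sections $X_s=\{x\in\R:x+is\in D\}$, $s>0$.

\begin{lemma}\label{lem:contact}
The sections have the following properties.
\begin{itemize}
\item[(a)] They are contained in $[0,1]$, they increase with $s$, and
\[
\int_0^\infty|X_s|\,\frac{ds}{s^2}=\pi(\Lambda-1).
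\]
\item[(b)] $X_s$ is covered by at most $2\Lambda$ intervals of length $16s$.
\item[(c)] If no interval of length $2r$ contains $k$ points of $Z_0$, and $9s<r$, then
\[
\int_0^s|X_\tau|\,\frac{d\tau}{\tau^2}\le\frac{9\Lambda}{\log(r/(9s))}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:growth}, the measure $\sigma=\Delta\widehat Q/(2\pi)$ has mass $\Lambda-1$. Together with \eqref{eq:lap} and symmetry, this gives the value of the integral.

Put $g=U-\widehat Q$. Off the real axis we have $g\ge\log|y|$, with equality exactly on $D$. In the half-plane $x<0$, the function $g-\log|z|$ is superharmonic and bounded below, and it is nonnegative on the imaginary axis. Hence $g\ge\log|z|>\log|y|$ there. The half-plane $x>1$ is treated in the same way, so $X_s\subset[0,1]$.

By the Riesz representation and \eqref{eq:growth},
\[
\Gamma(z):=g_x-ig_y=\int\frac{d(\mu-\sigma)(\zeta)}{z-\zeta}.
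\]
We have $z\Gamma(z)\to1$ as $z\to\infty$. Indeed, dominated convergence applies on $|\zeta-z|\ge|z|/2$. The remaining part contributes $O(|z|^{-1}\log|z|)$ to $z\Gamma(z)$, because there $\sigma$ has density $O(|z|^{-2})$ and is supported in a strip of width one.

We now work in the upper half-plane. On $D$ the $C^1$ function $g-\log y$ attains its minimum, so $\nabla g=(0,1/y)$ there. Outside $D$ the function $g_y$ is harmonic, and it tends to zero at infinity. Its lower limits on $\R$ are nonnegative, since $U_y\ge0$ and $\widehat Q_y=0$ on $\R$. By the minimum principle $g_y\ge0$. Every component of the complement of $D$ in the upper half-plane has boundary points in $D$, so in fact $g_y>0$.

It follows that
\[
v=y-\Imag\frac1\Gamma=y-\frac{g_y}{|\nabla g|^2}
\]
is continuous, harmonic outside $D$ and zero on $D$. Hence $\max(v,0)$ is subharmonic in the upper half-plane. It is at most $y$, and it is $o(|z|)$ at infinity. The Phragm\'en--Lindel\"of principle gives $v\le0$. Thus $yg_y^2\le y|\nabla g|^2\le g_y$, that is, $g_y\le1/y$. The nonnegative function $g-\log y$ is therefore nonincreasing in $y$, and so $X_s$ increases with $s$.

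(b) Let $x\in X_s$ and $r\ge s$, and let $B_\tau$ be the open disc of radius $\tau$ about $x+is$. Jensen's formula for $g$ and \eqref{eq:mean} give
\[
\int_0^r(\mu-\sigma)(B_\tau)\,\frac{d\tau}\tau\ge\log\frac r2-\log s .
\]
Since $\mu(B_\tau)=0$ for $\tau\le s$, we obtain
\begin{equation}\label{eq:jensen}
0\le\int_0^r\sigma(B_\tau)\,\frac{d\tau}\tau\le\big(\mu(B_r)-1\big)\log\frac rs+\log2 .
\end{equation}
Taking $r=4s$ shows that $\mu([x-4s,x+4s])\ge1/2$. A maximal set of points of $X_s$ with mutual distances greater than $8s$ therefore has at most $2\Lambda$ elements. The closed intervals of radius $8s$ about these points cover $X_s$.

(c) For the points $x$ just chosen, the discs of radius $9s$ about $x+is$ cover $D\cap\{0<y\le s\}$, by (a). The hypothesis gives $\mu(B_r)\le(k-1)/q<1$. Hence \eqref{eq:jensen} yields $\sigma(B_{9s})\le\log2/\log(r/(9s))$. We sum over the discs, multiply by $2\pi$, and use $4\pi\log2<9$.
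\end{proof}

\subsection{Holomorphic multipliers and slit domains}\label{sec:slits}

We keep the notation of Section~\ref{sec:obstacle}. We need H\"ormander's estimate in one complex variable \cite{Hormander}, in the form for $C^{1,1}$ weights used in \cite{AHM}. Let $\varphi\in C^{1,1}_{\rm loc}(\mathbb C)$ be subharmonic, and let $F$ vanish almost everywhere on $\{\Delta\varphi=0\}$. Then $\bar\partial w=F$ has a solution with
\begin{equation}\label{eq:hor}
\int_{\mathbb C}|w|^2e^{-\varphi}\le4\int_{\{\Delta\varphi>0\}}\frac{|F|^2}{\Delta\varphi}\,e^{-\varphi},
\end{equation}
provided that the right-hand side is finite.

\begin{lemma}\label{lem:mult}
Let $\phi$ be a measurable function on $\mathbb C$ with $|\phi|\le1$ that is holomorphic outside $D$. Suppose that the distribution $\bar\partial\phi$ is a function with $|y\,\bar\partial\phi|\le\beta$. If $a,b\in\R\setminus Z$ are distinct and $\phi(b)=0$, then
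\[
\rho(a,b)^2\le2\big(1-|\phi(a)|\big)+\frac{4\beta}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
We use complex scalars and the norm
\[
\|f\|_{\mathcal B}^2=\int_{\mathbb C}|f|^2|y|^{2k-1}\,dx\,dy .
\]
Let $Z'\supset Z$ be a finite real set. To $s\in S_{Z'}$ with $s^{(k)}=\sum_tc_t\delta_t$ we assign $f(z)=\sum_tc_t/(z-t)$. Put $\hat c(\xi)=\sum_tc_te^{-i\xi t}$. For $y>0$ we have $f(z)=-i\int_0^\infty e^{i\xi z}\hat c(\xi)\,d\xi$, and there is a similar formula for $y<0$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\|f\|_{\mathcal B}^2=\frac{2\pi(2k-1)!}{4^k}\int_\R|\hat c(\xi)|^2\,\xi^{-2k}\,d\xi .
\end{equation}
Since $\hat c=(i\xi)^k\hat s$, the map $s\mapsto f$ is a multiple of an isometry.

Its range $\mathcal B_{Z'}$ consists of all meromorphic functions of finite norm whose poles are simple and lie in $Z'$. To see this, let $f$ be such a function. The submean inequality for $\log|f|$ on unit discs and the concavity of the logarithm show that $f(z)\to0$ as $z\to\infty$. Thus $f=\sum_tc_t/(z-t)$. By \eqref{eq:planch}, $\hat c$ vanishes to order $k$ at $0$. This means that $\sum_tc_t\delta_t$ is the $k$th derivative of a compactly supported spline.

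Let $f_a$ and $f_b$ be the normalized images of $u_a$ and $u_b$, and put $f=f_a-(u_a,u_b)f_b$. Then $\|f\|_{\mathcal B}^2=1-\rho(a,b)^2$. With $\omega(z)=\prod_{t\in Z_0}(z-t)$, we have
\[
e^{-2q\widehat Q}\ge e^{-2qQ}=\frac{|y|^{2k-1}}{|\omega|^2},\qquad\text{with equality on }D .
\]
Apply \eqref{eq:hor} with $\varphi=2q\widehat Q$ and $F=\omega f\,\bar\partial\phi$, which vanishes outside $D$. By \eqref{eq:lap}, the solution satisfies
\[
\|w/\omega\|_{\mathcal B}^2\le\frac2q\int_D|f|^2\,|y\,\bar\partial\phi|^2\,|y|^{2k-1}\le\frac{4\beta^2}k\,\|f\|_{\mathcal B}^2 .
\]

The function $\tilde f=\phi f-w/\omega$ is meromorphic by Weyl's lemma. Both $\phi$ and $w$ are holomorphic near $\R$, and $\phi(b)=0$. Hence $\tilde f\in\mathcal B_{Z\cup\{a\}}$. Comparing residues at $a$ gives $\tilde f-\phi(a)f_a\in\mathcal B_Z$. Since $f_a$ is orthogonal to $\mathcal B_Z$,
\[
|\phi(a)|\le\|\tilde f\|_{\mathcal B}\le\sqrt{1-\rho(a,b)^2}+\frac{2\beta}{\sqrt k}\le1-\frac12\rho(a,b)^2+\frac{2\beta}{\sqrt k}.\qedhere
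\]
\end{proof}

We construct multipliers by averaging conformal maps of slit domains. Given heights $y_1,\dots,y_r>0$ and distinct real numbers $e=(e_1,\dots,e_r)$, let
\[
\mathcal G_e=\mathbb C\setminus\bigcup_{l=1}^r\{e_l+iy:|y|\ge y_l\}.
\]
This domain is simply connected and symmetric about $\R$. For given $a<b$, let $w_e$ map it conformally onto the strip $|\Imag w|<\pi/2$, with $w_e(b)=0$ and $w_e'(b)>0$. By symmetry, $w_e$ maps $\R$ increasingly onto $\R$. The number $\ell(e)=-w_e(a)$ is the hyperbolic distance from $a$ to $b$ in $\mathcal G_e$.

\begin{lemma}\label{lem:slits}
Let $a<b$ be outside $Z$, and suppose that $\min_ly_l\le b-a$. Let $Y_l\subset X_{y_l}\cap[a,b]$ be disjoint measurable sets with $|Y_l|\ge k^{-1/4}(b-a)$. If $\ell(e)\ge\ell$ for all $e\in Y_1\times\dots\times Y_r$, then
\[
\rho(a,b)^2\le4\exp(-\ell)+8k^{-1/8}.
\]
\end{lemma}

\begin{proof}
Say $y_1\le b-a$, and put $R=k^{1/8}(b-a)$. With the principal square root, define
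\[
\phi_e(z)=-\tanh\Big(\frac{w_e(z)}2\Big)\,\frac{R}{R+\sqrt{(z-e_1)^2+y_1^2}} .
\]
This function is holomorphic in $\mathcal G_e$. The hyperbolic tangent has modulus at most one, the square root has nonnegative real part, and $R\ge y_1$. Therefore
\[
|\phi_e|\le\min\Big(1,\frac R{|y|}\Big),\qquad\phi_e(b)=0,\qquad\phi_e(a)\ge1-2\exp(-\ell)-2k^{-1/8}.
\]

Let $\phi$ be the average of $\phi_e$ over $e\in Y_1\times\dots\times Y_r$. Measurability in $e$ follows from Carath\'eodory's kernel theorem. By Lemma~\ref{lem:contact}(a) all slits lie in $D$, so $\phi$ is holomorphic outside $D$.

Let $\psi$ be a test function. Applying Stokes' theorem outside shrinking neighbourhoods of the slits gives
\[
\Big|\int_{\mathbb C}\phi_e\,\bar\partial\psi\Big|\le\sum_{l=1}^r\int_{|y|\ge y_l}\frac R{|y|}\,|\psi(e_l+iy)|\,dy .
\]
We average over $e$ and use that the $Y_l$ are disjoint. It follows that $\bar\partial\phi$ is a function, and that $|y\,\bar\partial\phi|\le R/\min_l|Y_l|\le k^{3/8}$. Lemma~\ref{lem:mult} completes the proof.
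\end{proof}

\subsection{Proof of the decay estimate}\label{sec:proof}

\begin{lemma}\label{lem:block}
There is an absolute constant $C_1>1$ with the following property. If $a<b$ are outside $Z$, and $(a,b)$ contains $\nu\le\frac1{100}k\log k$ points of $Z$, then
\[
\rho(a,b)\le C_1\exp\Big(-\frac{\pi^2\nu}{4k}\Big).
\]
\end{lemma}

\begin{proof}
Since $\rho\le1$, we may assume that $k$ and $\nu/k$ exceed suitable absolute constants. We may also assume that $[a,b]=[0,1]$, and we use the notation of Section~\ref{sec:obstacle}. Note that $\nu/k\le\Lambda\le\log k$ and $k^{-1/16}\le\exp(-\pi^2\nu/(2k))$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\rho(0,1)^2\le C\exp(-\pi^2\Lambda/2)+C\delta,\qquad\delta=k^{-1/16}.
\end{equation}

\emph{Case 1: some interval of length $2k^{-8}$ contains $k$ points of $Z_0$.} Then \eqref{eq:goal} follows from Lemma~\ref{lem:cluster}.

\emph{Case 2: $|X_s|>s/\log k$ for some $s\le\delta$.} By Lemma~\ref{lem:contact}(b), $X_s$ has a measurable subset $Y_1$ of diameter at most $16s$ with $|Y_1|\ge s/(2\log^2k)$. Choose $a',b'\notin Z$ such that
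\[
Y_1\subset[a',b']\subset[0,1],\qquad s/\delta\le b'-a'\le2s/\delta .
\]
Then $|Y_1|\ge k^{-1/4}(b'-a')$, because $k$ is large.

Take a single pair of slits, with $y_1=s$. Up to an additive constant, $w_e(z)=\operatorname{arsinh}((z-e_1)/s)$. One of $a'$ and $b'$ is at distance at least $s/(2\delta)$ from $e_1$. So the hyperbolic distance from $a'$ to $b'$ is at least $\operatorname{arsinh}(1/(2\delta))\ge\log(1/\delta)$. Lemmas~\ref{lem:submult} and~\ref{lem:slits} give $\rho(0,1)^2\le\rho(a',b')^2\le C\delta$.

\emph{Case 3: neither of the above holds.} Consider the integral in Lemma~\ref{lem:contact}(a). The range $s\le k^{-9}$ contributes at most $9\Lambda/\log(k/9)\le C$, by Lemma~\ref{lem:contact}(c) with $r=k^{-8}$. The range $k^{-9}\le s\le\delta$ contributes at most $9$, since Case 2 does not hold. Hence
\begin{equation}\label{eq:area}
\int_\delta^\infty|X_s|\,\frac{ds}{s^2}\ge\pi\Lambda-C .
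\end{equation}

Divide $(0,1)$ into open intervals $I_l=(x_l,x_l+\eta)$ of length $\eta=1/\lfloor k^{1/8}\rfloor$. Put
\[
y_l=\inf\{s\ge\delta:|X_s\cap I_l|\ge\eta^2\}\in[\delta,\infty].
\]
The interval $I_l$ contributes at most $\eta^2/\delta+\eta/y_l$ to the integral in \eqref{eq:area}. Moreover, $1/y_l-1/(y_l+2\eta)\le2\eta/\delta^2\le4$. Therefore
\begin{equation}\label{eq:B}
B:=\sum_lc_l\ge\pi\Lambda-C,\qquad\text{where }c_l=\frac{\eta}{y_l+2\eta}.
\end{equation}
Since $\Lambda$ is large, $B>1$, and so $\min_ly_l\le1$. We discard the indices with $y_l=\infty$. For the others, put $Y_l=X_{y_l}\cap I_l$. Because $D$ is closed and the sections increase, $|Y_l|\ge\eta^2\ge k^{-1/4}$.

Fix $e_l\in Y_l$ for each $l$. We estimate $\ell(e)$ by the length--area method. Define $v_l=0$ for $x\le x_l$ and $v_l=1$ for $x\ge x_l+\eta$. For $x\in I_l$ define
\[
v_l(x+iy)=(1-\tau)\frac{x-x_l}\eta+\tau\,\mathbf 1_{\{x>e_l\}},\qquad
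\tau=\min\Big(1,\frac{(|y|-y_l)_+}\eta\Big).
\]
This function is locally Lipschitz in $\mathcal G_e$, and its Dirichlet integral there is at most $2(y_l+2\eta)/\eta=2/c_l$. The gradients of the $v_l$ are supported in non-overlapping strips. Hence $v=\sum_lc_lv_l$ has Dirichlet integral at most $2B$. It equals $0$ on $(-\infty,0]$ and $B$ on $[1,\infty)$.

Transplant $v$ to the strip by $w_e$, which preserves the Dirichlet integral. For $0<t<\pi/2$, the points at distance $t$ from the segment $[-\ell(e),0]$ form an upper and a lower arc. Each arc has length $\ell(e)+\pi t$ and joins a point where $v=0$ to a point where $v=B$. The Cauchy--Schwarz inequality on each arc and the coarea formula give
\[
2B\ge2\int_0^{\pi/2}\frac{B^2\,dt}{\ell(e)+\pi t}\ge\frac{\pi B^2}{\ell(e)+\pi^2/2}.
\]
By \eqref{eq:B}, $\ell(e)\ge\pi B/2-\pi^2/2\ge\pi^2\Lambda/2-C$. Lemma~\ref{lem:slits} now gives \eqref{eq:goal}.
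\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
B-splines depend continuously on their knots in $L^2(\R)$, and their Gram matrix is nonsingular. It therefore suffices to treat simple knots. We use \eqref{eq:alpharho}, where $Z$ has $\nu=j-i+k-1$ points.

For large $k$ we have $\nu_0:=\lfloor k\log k/100\rfloor\ge k\log k/200$. Cut $[t_i,t_{j+k}]$ at points outside $Z$ into at most $1+\nu/\nu_0$ intervals, each containing at most $\nu_0$ points of $Z$. Lemmas~\ref{lem:submult} and~\ref{lem:block} give
\[
|\alpha_{ij}|\le C_1^{1+\nu/\nu_0}\exp\Big(-\frac{\pi^2\nu}{4k}\Big)\le C_1\exp\Big(-\gamma_k\frac\nu k\Big),
\]
with $C_0=200\log C_1$. Finally, choose $k_0$ so large that $\gamma_k\ge1$, and use $\nu\ge j-i$.
\end{proof}

\section{Estimates of condition number}\label{sec:cond}

We return to $d$ dimensions, with $\E=k\exp(-\pi^2L/(4k))$ as in \eqref{eq:law}. Section~\ref{sec:upper} gives upper bounds for arbitrary knots, and Section~\ref{sec:lower} gives lower bounds for uniform knots. Section~\ref{sec:law} draws the consequences.

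\subsection{Upper bounds for arbitrary knots}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For all $p\ge1$, $d\ge1$, $L\ge k$ and all open knot vectors, $\mathcal S_0$ has an $L$-local tensor product basis with
\begin{equation}\label{eq:upper}
\log\kappa(M)\le Cd\,(1+\E),\qquad\kappa(A)\le Cp^4h_{\min}^{-2}\,\kappa(M).
\end{equation}
If $k\ge k_0$, the same basis satisfies
\begin{equation}\label{eq:upper2}
\log\kappa(M)\le Cd\,k\exp(-\gamma_kL/k).
\end{equation}
\end{theorem}

\begin{proof}
The mass matrix of a tensor product basis is a Kronecker product, so for $\kappa(M)$ it suffices to consider $d=1$. Put $m=L-k$, and let $a_l=C\exp(-\gamma_kl/k)$ be the bound in Theorem~\ref{thm:decay}. There is an absolute constant $C_2$ such that $a_l\le1/2$ for $l\ge C_2k$.

If $k\ge k_0$ and $m\ge C_2k$, we take the locally orthogonalized B-splines. Lemma~\ref{lem:lattice} gives
\[
\log\kappa(M)\le C\sum_{l>m}a_l\le Ck\exp(-\gamma_kL/k).
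\]
In all other cases we take the scaled B-splines, for which Lemma~\ref{lem:SS} gives $\log\kappa(M)\le3k$. This proves \eqref{eq:upper2} for $m<C_2k$, and the first bound in \eqref{eq:upper} for $k<k_0$.

For $k\ge k_0$, the first bound in \eqref{eq:upper} follows from \eqref{eq:upper2}. Indeed, $k\exp(-\gamma_kL/k)$ is at most $e^{C_0}\E$ if $L\le k\log k$, and at most $1$ otherwise.

Finally, every polynomial $v$ of degree $p$ satisfies Schmidt's inequality $\|v'\|^2\le Cp^4\|v\|^2$ on $(-1,1)$; see \cite{GTD,OD}. Together with the Poincar\'e inequality, it gives
\[
d\pi^2\|v\|^2\le\|\nabla v\|^2\le Cd\,p^4h_{\min}^{-2}\|v\|^2\qquad(v\in\mathcal S_0).
\]
The bound for $\kappa(A)$ follows from the Rayleigh quotients.
\end{proof}

\subsection{Lower bounds for uniform knots}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $p\ge1$, $d\ge1$ and $L\ge k$. Consider $C^{p-1}$ splines on the uniform mesh with $h^{-1}\ge8k(1+\log k)$ elements in each direction. Then every $L$-local basis of $\mathcal S_0$ satisfies
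\[
\min\{\log\kappa(M),\,\log\kappa(A)\}\ge d\Big(\frac12\,\E-C\Big).
\]
\end{theorem}

We first prove an inequality for trigonometric polynomials.

\begin{lemma}\label{lem:trig}
Let $L\ge k$, and let $\Phi$ be a trigonometric polynomial of degree at most $L$ with $0\le\Phi(\theta)\le\max(1,|\theta|)^{2k}$ on $[-\pi,\pi]$. Then $\Phi(\pi)\le\pi^{2k}\exp(-\E/2)$.
\end{lemma}

\begin{proof}
Put $\delta=4\exp(-1-\pi^2L/(4k))<1/2$ and
\[
F(w)=\pi^{-4k}\,\Phi(\pi+\xi)\,\Phi(\pi-\xi),\qquad\xi=\sqrt{w^2+\delta^2}.
\]
The product is even in $\xi$, so $F$ is an entire function of exponential type at most $2L$. On $\R$ we have $0\le F\le1$. For $-2\le w\le2$ we have $\xi\le\pi-1$, and periodicity gives $F(w)\le(1-\xi/\pi)^{4k}\le\exp(-4k\xi/\pi)$.

The function $e^{2iLw}F(w)$ is bounded in the upper half-plane, so the logarithm of its modulus is at most the Poisson integral of its boundary values \cite{Koosis}. Thus
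\begin{align*}
\log F(i\delta)&\le2L\delta-\frac{4k\delta}{\pi^2}\int_{-2}^2\frac{dw}{\sqrt{w^2+\delta^2}}\\
&\le2\delta\Big(L-\frac{4k}{\pi^2}\log\frac4\delta\Big)=-\frac{8k\delta}{\pi^2}=-\frac{32}{\pi^2e}\,\E\le-\E .
\end{align*}
Since $F(i\delta)=\pi^{-4k}\Phi(\pi)^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof $n=h^{-1}$. We rescale $\Omega$ to $(0,n)^d$, which does not change the condition numbers.

We use the classical construction of a cutoff function by repeated averaging. Let $\eta$ be the convolution of $\mathbf 1_{[n/4,3n/4]}$ with the uniform probability densities on $[-2k/j,2k/j]$, $j=1,\dots,k$. By the hypothesis on $n$, it is supported in $[0,n]$. It satisfies
\[
\|\eta^{(j)}\|_\infty\le j!\,(2k)^{-j}\quad(0\le j\le k),\qquad\sum_{j\in\mathbb Z}\eta(j)\ge\frac n2-1\ge\frac n3 .
\]
By the Leibniz rule,
\begin{equation}\label{eq:leib}
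\big|(\eta e^{i\theta x})^{(r)}\big|\le2\max(1,|\theta|)^k\qquad(0\le r\le k).
\end{equation}

For a univariate spline $v$, let $[v]_j$ be the jump of $v^{(p)}$ at $j$, and define
\[
J_\theta v=\sum_{j=1}^{n-1}\eta(j)e^{ij\theta}[v]_j .
\]
Integration by parts gives
\[
J_\theta v=(-1)^k\int_0^n(\eta e^{i\theta x})^{(k)}\,v=(-1)^{k-1}\int_0^n(\eta e^{i\theta x})^{(k-1)}\,v' .
\]
For $\theta\in\R^d$, let $J_\theta$ be the tensor product of these functionals. Let $G$ be either $M$ or $A$, and let $\|J_\theta\|_*$ be the norm of $J_\theta$ on $\mathcal S_0$ with respect to $\|v\|$ or $\|\nabla v\|$, respectively. In both cases \eqref{eq:leib} gives
\begin{equation}\label{eq:Jup}
\|J_\theta\|_*^2\le(4n)^d\prod_{r=1}^d\max(1,|\theta_r|)^{2k}.
\end{equation}

For a lower bound at $\theta^*=(\pi,\dots,\pi)$ we use the Euler spline
\[
s(x)=\sum_{r\in\mathbb Z,\ r\ \mathrm{odd}}\frac{e^{i\pi rx}}{(i\pi r)^k},\qquad s^{(k)}=\sum_{j\in\mathbb Z}(-1)^j\delta_j .
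\]
We have $\|s\|_\infty\le C\pi^{-k}$, and Parseval's identity gives $\|s'\|_{L^2(0,n)}^2\le Cn\pi^{-2k}$. Subtract from $s$ its linear interpolant at $0$ and $n$. The resulting spline $v$ vanishes at both ends, and
\[
\|v\|^2+\|v'\|^2\le Cn\pi^{-2k},\qquad J_\pi v=\sum_j\eta(j)\ge\frac n3 .
\]
For both norms, the squared norm of $v\otimes\dots\otimes v\in\mathcal S_0$ is at most $(\|v\|^2+\|v'\|^2)^d$. Hence
\begin{equation}\label{eq:Jlow}
\|J_{\theta^*}\|_*^2\ge(cn\pi^{2k})^d .
\end{equation}

Let $\mathbf j(\theta)$ be the vector with entries $J_\theta\phi_i$, and put $\Phi(\theta)=\sum_i|J_\theta\phi_i|^2$. Since $\|J_\theta\|_*^2=\mathbf j^*G^{-1}\mathbf j$, we have
\[
\lambda_{\min}(G)\,\|J_\theta\|_*^2\le\Phi(\theta)\le\lambda_{\max}(G)\,\|J_\theta\|_*^2 .
\]
Only grid points in the support of $\phi_i$ contribute to $J_\theta\phi_i$. Because the basis is $L$-local, $\Phi$ is a trigonometric polynomial of degree at most $L$ in each variable. By \eqref{eq:Jup}, we can apply Lemma~\ref{lem:trig} in each variable in turn. Together with \eqref{eq:Jlow}, this gives
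\[
\lambda_{\min}(G)\,(cn\pi^{2k})^d\le\Phi(\theta^*)\le\lambda_{\max}(G)\,(4n\pi^{2k})^d\exp(-d\E/2),
\]
which proves the theorem.
\end{proof}

\subsection{Consequences}\label{sec:law}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:law}. We can now read off the different kinds of growth.

\begin{corollary}
Fix $d$, and let $L=L(p)\ge k$. As $p\to\infty$, the following statements hold.
\begin{itemize}
\item[(a)] $\liminf p^{-1}\log\mathcal K(p,L)>0$ if and only if $L=O(p)$.
\item[(b)] $\mathcal K(p,L)$ is bounded by a power of $p$ if and only if $L\ge\frac4{\pi^2}k\log(k/\log k)-O(k)$.
\item[(c)] $\mathcal K(p,L)$ is bounded if and only if $L\ge\frac4{\pi^2}k\log k-O(k)$.
\item[(d)] If $L\ge(\frac4{\pi^2}+\varepsilon)k\log k$ for a fixed $\varepsilon>0$, then $\mathcal K(p,L)\to1$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:law}, the properties of $\mathcal K$ in (a), (b) and (c) are equivalent to $\liminf\E/k>0$, to $\E=O(\log k)$ and to $\E=O(1)$, respectively. Part (d) follows from \eqref{eq:upper2}.
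\end{proof}

\begin{remark}
The estimates also describe banded approximate inverses. Let $G$ be the mass or stiffness matrix in the B-spline basis. Let $B$ be symmetric positive definite, with $B_{ij}=0$ whenever the multi-indices $i$ and $j$ differ by more than $L-k$ in some direction. On the meshes of Theorem~\ref{thm:lower}, the same proof with $\Phi=\mathbf j^*B\,\mathbf j$ gives $\log\kappa(BG)\ge d(\E/2-C)$. Conversely, let the columns of $T$ be the B-spline coefficients of the basis in Theorem~\ref{thm:upper}. Then $B=TT^T$ has this band structure, and $\kappa(BM)$ and $\kappa(BA)$ satisfy the bounds \eqref{eq:upper} for arbitrary knots.
\end{remark}

\begin{remark}
Let $\mathbf F$ be a bi-Lipschitz geometry map and $w$ a positive Lipschitz weight on $\overline\Omega$. The map $v\mapsto(v/w)\circ\mathbf F^{-1}$ is an isomorphism both in $L^2$ and in $H^1_0$, and it preserves locality with respect to the mapped mesh. Hence the bounds for the condition numbers carry over to NURBS spaces on a single patch, up to factors that depend only on $\mathbf F$, $w$ and $d$.
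\end{remark}

\section{Conclusions}\label{sec:concl}

We have related the conditioning of spline bases on a single patch to the size of their supports. In the worst case over all knot vectors, and for fixed $d$, the logarithm of the best condition number of the mass matrix is of order $k\exp(-\pi^2L/(4k))$, up to an additive constant. Local orthogonalization of B-splines achieves this rate for every knot vector. On sufficiently fine uniform meshes with maximal smoothness, no local basis achieves a better rate, for either matrix. The exponential growth studied in \cite{GTD} is thus shared on such meshes by all bases with supports of $O(p)$ elements per direction.

The absolute constants have not been optimized, and the proof does not give useful numerical values for small $p$. For $L=k$ the result does not improve the known bounds for B-splines. For the stiffness matrix, the upper bound contains an additional algebraic factor $p^4h_{\min}^{-2}$. We have also not determined the exact exponential base for a fixed ratio $L/k$, or how much better one can do for a prescribed lower smoothness.

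\begin{thebibliography}{99}

\bibitem{Ahlfors} L. V. Ahlfors, \emph{Conformal Invariants}, McGraw-Hill, New York, 1973.

\bibitem{AC} Y. Ameur and J. Cronvall, Szeg\H{o} type asymptotics for the reproducing kernel in spaces of full-plane weighted polynomials, \emph{Comm. Math. Phys.} 398 (2023), 1291--1348.

\bibitem{AHM} Y. Ameur, H. Hedenmalm and N. Makarov, Berezin transform in polynomial Bergman spaces, \emph{Comm. Pure Appl. Math.} 63 (2010), 1533--1584.

\bibitem{deBoorTP} C. de Boor, Total positivity of the spline collocation matrix, \emph{Indiana Univ. Math. J.} 25 (1976), 541--551.

\bibitem{Caffarelli} L. A. Caffarelli, The obstacle problem revisited, \emph{J. Fourier Anal. Appl.} 4 (1998), 383--402.

\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, \emph{Math. Comp.} 43 (1984), 491--499.

\bibitem{GTD} K. P. S. Gahalaut, S. K. Tomar and C. C. Douglas, Condition number estimates for matrices arising in NURBS based isogeometric discretizations of elliptic partial differential equations, arXiv:1406.6808, 2014.

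\bibitem{Garoni} C. Garoni, C. Manni, F. Pelosi, S. Serra-Capizzano and H. Speleers, On the spectrum of stiffness matrices arising from isogeometric analysis, \emph{Numer. Math.} 127 (2014), 751--799.

\bibitem{Gervasio} P. Gervasio, L. Ded\`e, O. Chanon and A. Quarteroni, A computational comparison between isogeometric analysis and spectral element methods: accuracy and spectral properties, \emph{J. Sci. Comput.} 83 (2020), article 18.

\bibitem{HW} H. Hedenmalm and A. Wennman, Off-spectral analysis of Bergman kernels, \emph{Comm. Math. Phys.} 373 (2020), 1049--1083.

\bibitem{HT} C. Hofreither and S. Takacs, Robust multigrid for isogeometric analysis based on stable splittings of spline spaces, arXiv:1607.05035, 2016.

\bibitem{Hormander} L. H\"ormander, $L^2$ estimates and existence theorems for the $\bar\partial$ operator, \emph{Acta Math.} 113 (1965), 89--152.

\bibitem{HCB} T. J. R. Hughes, J. A. Cottrell and Y. Bazilevs, Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement, \emph{Comput. Methods Appl. Mech. Engrg.} 194 (2005), 4135--4195.

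\bibitem{Karlin} S. Karlin, \emph{Total Positivity, Vol. I}, Stanford University Press, 1968.

\bibitem{KY} L. Yu. Kolotilina and A. Yu. Yeremin, Factorized sparse approximate inverse preconditionings I. Theory, \emph{SIAM J. Matrix Anal. Appl.} 14 (1993), 45--58.

\bibitem{Koosis} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.

\bibitem{LK} H. Lev-Ari and T. Kailath, Lattice filter parametrization and modeling of nonstationary processes, \emph{IEEE Trans. Inform. Theory} 30 (1984), 2--16.

\bibitem{LNP} X. Liu, H. Nassar and K. Podg\'orski, Splinets -- efficient orthonormalization of the B-splines, arXiv:1910.07341, 2019.

\bibitem{LST} G. Loli, G. Sangalli and M. Tani, Easy and efficient preconditioning of the isogeometric mass matrix, arXiv:2006.02313, 2020.

\bibitem{Lyche} T. Lyche, A note on the condition numbers of the B-spline bases, \emph{J. Approx. Theory} 22 (1978), 202--205.

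\bibitem{OD} E. T. Olsen and J. Douglas, Jr., Bounds on spectral condition numbers of matrices arising in the $p$-version of the finite element method, \emph{Numer. Math.} 69 (1995), 333--352.

\bibitem{PS} M. Passenbrunner and A. Shadrin, On almost everywhere convergence of orthogonal spline projections with arbitrary knots, arXiv:1308.4824, 2013.

\bibitem{Riva} \'A. P\'e de la Riva, C. Rodrigo and F. J. Gaspar, An efficient multigrid solver for isogeometric analysis, arXiv:1806.05848, 2018.

\bibitem{SS} K. Scherer and A. Yu. Shadrin, New upper bound for the B-spline basis condition number II. A proof of de Boor's $2^k$-conjecture, \emph{J. Approx. Theory} 99 (1999), 217--229.

\bibitem{Zhong} Y. Zhong, An improvement on B-spline basis condition number, arXiv:2606.12270, 2026.

\end{thebibliography}

\end{document}
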